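# Sharp stopping thresholds for a linear iterative unfolding method

Claude

*Autonomous unpublished manuscript*

**Abstract.** László proved that a linear unfolding iteration of Landweber type converges binwise when the unknown probability density is square-integrable and the folded density is known exactly. We determine how far this extends to a sample of size $n$. We consider deterministic stopping orders $N(n)\to\infty$ and require convergence in probability for every bin and every one-to-one folding operator in a given class. Under László's hypotheses alone, no stopping rule achieves this. For folding operators that are also bounded on $L^\infty$, a rule works for all square-integrable densities if and only if
$$
N(n)\le \frac{(\log n)^2}{4\ell^2\left(\log\log n-\frac32\log\log\log n-\eta\right)}
$$
for some constant $\eta$ and all large $n$. Here $\ell=\max_{v>0}v/\cosh v=0.6627\ldots$ is the Laplace limit. For densities in $L^p$ with $p>2$, the exact condition is $N(n)=O(n^{(p-2)/(p-1)})$. For $p<2$ no rule works, and bin contents can diverge even with exact data. For the same operators and square-integrable densities, the propagated statistical error of a bin grows at most like $(9/8)^{N+o(N)}$, and this rate is attained.

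## 1. Introduction

In an unfolding problem one wishes to recover a probability density function (*pdf*) $f$ from observations whose pdf is
$$
g(y)=(A_\rho f)(y)=\int\rho(y|x)f(x)\,dx,
$$
where the response function $\rho$ is known. László [1] analyzed a Landweber iteration for this problem, with a step size suited to probability kernels. For square-integrable $f$ and a one-to-one folding operator, he showed that the iterates restore the probability of every compact set. He also derived error propagation formulae, to be used in deciding when to stop.

That convergence theorem assumes that $g$ is known exactly. An experiment supplies only $n$ draws from $g$. The question studied here is how many iterations these draws can support without losing the conclusion of the theorem.

The general results on stopping that we know of use one of three noise models.

1. The error in $g$ is deterministic, with $L^2$ norm at most $\delta$. Then $N\to\infty$ and $N\delta^2\to0$ suffice [2].
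2. The data are an average of $n$ independent, identically distributed Hilbert space elements of finite variance. Harrach, Jahn and Potthast [3] show that $N\to\infty$ and $N=o(n)$ suffice.
3. The noise is a Hilbert space process with bounded covariance operator. Bissantz, Hohage, Munk and Ruymgaart [4] obtain convergence rates in this setting, including applications to density estimation.

None of these covers the hypotheses of [1]. An empirical measure is not in $L^2$, and its covariance operator is bounded only when $g$ is bounded. We show that this changes the answer.

Call a response function *regular* if it satisfies the hypotheses of [1] and $A_\rho$ is bounded on $L^\infty$. Consistency means binwise convergence in probability, and stopping rules are deterministic and tend to infinity. We prove the following.

1. A rule is consistent for all regular one-to-one responses and all pdfs in $L^2$ exactly when it obeys the inequality in the abstract. For pdfs in $L^p$, $p>2$, the exact condition is $N(n)=O(n^{(p-2)/(p-1)})$ (Theorems 3.2 and 5.1).
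2. Square-integrability cannot be replaced by membership in every $L^p$ with $p<2$, even for exact data (Theorem 5.2).
3. Without boundedness on $L^\infty$, no rule is consistent for all the one-to-one responses allowed in [1], even for bounded pdfs (Theorem 5.3).
4. For regular responses and pdfs in $L^p$, $2\le p<\infty$, we find the largest possible exponential growth rate of the propagated statistical error. For $p=2$ it is $9/8$ (Theorem 6.1).

The upper bounds combine two known techniques. One is the reduction of $L^q$ estimates for symmetric Markov operators to a two-point inequality, developed for analyticity of semigroups in [5, 6, 7]. The other is the representation of a function of an operator through its wave group, as in Cheeger, Gromov and Taylor [8] and, for Markov chains, Carne [9]. The lower bounds use responses for which the iteration becomes a lazy random walk after a change of signs. The simplest of them is modelled on the radial walk on a homogeneous tree, whose $L^q$ spectrum is known to be an ellipse [10].

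Section 2 fixes the setting, and Section 3 proves the sufficient conditions. Section 4 constructs the response functions used in Section 5 to prove necessity. Section 6 treats the statistical error, and Section 7 concludes.

## 2. Folding operators and the iteration on a sample

Let $X$ and $Y$ be finite dimensional real vector spaces with Lebesgue measure. A response function is a measurable $\rho\ge0$ with $\int\rho(y|x)\,dy=1$ for all $x$. Put
$$
(A_\rho^T\psi)(x)=\int\psi(y)\rho(y|x)\,dy,\qquad r(y)=\int\rho(y|x)\,dx,\qquad K=\sup_x\,(A_\rho^Tr)(x).
$$
A *bin* is a bounded Borel set $U\subset X$, and $|U|$ is its measure. We write $p'$ for the exponent conjugate to $p$. The letters $c,C$ denote positive constants whose values may change.

**Definition 2.1.** The response $\rho$ is *admissible* if $K<\infty$ and $\rho(\cdot|x)\in L^2(Y)$ for all $x$. It is *regular* if also $R:=\|r\|_\infty<\infty$. It is *one-to-one* if $A_\rho$ is injective on $L^1(X)$ and on $L^2(X)$.

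Admissibility is the hypothesis of [1]. For regular $\rho$, the operator $A_\rho$ is bounded on $L^1$ and $L^\infty$, hence on every $L^p$.

Let $\rho$ be admissible. Throughout the paper,
$$
A=K^{-1}A_\rho^TA_\rho,\qquad F_N(\lambda)=\sum_{k=0}^N(1-\lambda)^k,\qquad \tau=N+1 .
$$
The iterates of [1] are $f_N=F_N(A)f_0$, where $f_0=K^{-1}A_\rho^Tg$.

Given independent draws $y_1,\dots,y_n$ from $g$, one replaces $f_0$ by $(Kn)^{-1}\sum_l\rho(y_l|\cdot)$. Since $A$ has a symmetric kernel, the resulting content of the bin $U$ is
$$
Z_{n,N}=\frac1n\sum_{l=1}^n\phi_N(y_l),\qquad \phi_N=K^{-1}A_\rho F_N(A)\chi_U. \tag{2.1}
$$
The function $|\phi_N|$ is bounded by a multiple of $r$, and $\int rg\le K$. Hence $Z_{n,N}$ is integrable, and
$$
A_\rho^T\phi_N=\chi_U-(I-A)^\tau\chi_U,\qquad \mathbb EZ_{n,N}=\int f\,A_\rho^T\phi_N=\int_Uf_N. \tag{2.2}
$$

**Definition 2.2.** A *stopping rule* is a deterministic sequence of non-negative integers $N(n)\to\infty$. It is *$p$-consistent* if $Z_{n,N(n)}\to\int_Uf$ in probability for every regular one-to-one response, every pdf $f\in L^p$ and every bin $U$.

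For real $\eta$ and large $n$, set
$$
\tau_\eta(n)=\frac{(\log n)^2}{4\ell^2\left(\log\log n-\frac32\log\log\log n-\eta\right)},\qquad \ell=\max_{v>0}\frac v{\cosh v}.
$$

**Definition 2.3.** A stopping rule satisfies $(C_2)$ if there is an $\eta$ such that $N(n)\le\tau_\eta(n)$ for all large $n$. For $2<p\le\infty$, it satisfies $(C_p)$ if $N(n)=O(n^{(p-2)/(p-1)})$. The exponent is read as $1$ when $p=\infty$.

Condition $(C_2)$ enters the proofs through the quantity
$$
\Gamma_n(\tau)=\frac{\sqrt\tau\,e^{-\xi^2}}{(1+\xi)^2},\qquad \xi=\frac{\log n}{2\ell\sqrt\tau}. \tag{2.3}
$$
This is increasing in $\tau$. Direct substitution gives
$$
\lim_{n\to\infty}\Gamma_n(\tau_\eta(n))=\frac{e^\eta}{2\ell}. \tag{2.4}
$$

**Remark 2.4.** We use the following published results.

(i) If $\rho$ is admissible and one-to-one and the pdf $f$ is in $L^2$, then $f_N\to f$ in $L^2$. This is the convergence theorem of [1].

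(ii) Independent centered random variables satisfy $\mathbb E|\sum\zeta_l|^a\le2\sum\mathbb E|\zeta_l|^a$ for $1\le a\le2$ [11]. Consequently,
$$
\mathcal E_n(\psi):=\mathbb E\Big|\frac1n\sum_l\psi(y_l)-\int\psi g\Big|\le4n^{1/a-1}\Big(\int|\psi|^ag\Big)^{1/a}. \tag{2.5}
$$

(iii) Independent symmetric random variables satisfy Lévy's inequality $\mathbb P(\max_l|\zeta_l|\ge t)\le2\,\mathbb P(|\sum\zeta_l|\ge t)$ [12, Proposition 2.3].

(iv) Fix $0<s<1/2$. Let $W_\tau$ be the sum of $\tau$ independent steps taking the values $-1,0,1$ with probabilities $s^2,1-2s^2,s^2$. Then, uniformly in $k\in\mathbb Z$ [13, Theorem 2.1.1],
$$
\mathbb P(W_\tau=k)=\frac{e^{-k^2/(4s^2\tau)}}{\sqrt{4\pi s^2\tau}}+O(\tau^{-3/2}). \tag{2.6}
$$

## 3. Consistency of the stopped iteration

In this section $\rho$ is regular.

### 3.1. A symmetric square root

Consider the disjoint union of $X$ and $\{y:0<r(y)<\infty\}$. Give it the measure $\mu$ that equals $dx$ on the first part and $K^{-1}r^2\,dy$ on the second. Define
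$$
(Su)(x)=K^{-1}\int r(y)\rho(y|x)u(y)\,dy,\qquad (Su)(y)=\frac1{r(y)}\int\rho(y|x)u(x)\,dx .
$$
The measure $d\nu=K^{-1}r(y)\rho(y|x)\,dx\,dy$ has both marginals dominated by $\mu$, and
$$
\int(Su)\,\tilde u\,d\mu=\iint\big(u(x)\tilde u(y)+u(y)\tilde u(x)\big)\,d\nu. \tag{3.1}
$$
Hence $S$ is a contraction on every $L^q(\mu)$ and is self-adjoint on $L^2(\mu)$.

On functions supported in $X$ we have $S^2=A$. Writing $Vu=K^{-1}r\,u|_Y$, we obtain
$$
\phi_N=V\,G_N(S)\chi_U,\qquad G_N(z)=zF_N(z^2)=\frac{1-(1-z^2)^\tau}{z}. \tag{3.2}
$$
For $q\ge2$, regularity gives
$$
\|Vu\|_{L^q(Y)}\le K^{1/q-1}R^{1-2/q}\|u\|_{L^q(\mu)}. \tag{3.3}
$$

On $[-1,1]$ we have $|G_N(z)|\le\min(\tau|z|,1/|z|)$. Thus $G_N/\sqrt\tau$ is bounded by one and tends to zero pointwise. The spectral theorem and dominated convergence yield
$$
\|\phi_N\|_2=o(\sqrt\tau). \tag{3.4}
$$

For $0<\theta\le1/2$, define
$$
M(\theta)=\max_{v>0}\frac{\sinh\theta v}{\cosh v}.
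$$
With $\theta=1-2/q$, this is the constant $M_q$ from the theory of the numerical index of $L^q$ [14]. The inequality $\sinh t\le t+\frac16t^3\cosh t$ for $t\ge0$ gives
$$
M(\theta)\le\ell\theta+C\theta^3. \tag{3.5}
$$

**Lemma 3.1.** *Let $2<q\le4$ and $\theta=1-2/q$. For every $\zeta\in\mathbb C$,*
$$
\|e^{\zeta S}\|_{L^q(\mu)\to L^q(\mu)}\le e^{h(\zeta)},\qquad h(\zeta)=\sqrt{(\operatorname{Re}\zeta)^2+M(\theta)^2(\operatorname{Im}\zeta)^2}.
$$

*Proof.* We use the two-point reduction of [5, 6, 7]. Write $a^\#=|a|^{q-2}\bar a$. For nonzero complex numbers $a,b$, write $a/b=e^{2v/q+\mathrm i\alpha}$ with $v,\alpha$ real. Then
$$
\frac{ab^\#+ba^\#}{|a|^q+|b|^q}=\frac{\cosh\theta v}{\cosh v}\cos\alpha-\mathrm i\,\frac{\sinh\theta v}{\cosh v}\sin\alpha .
$$
By the Cauchy–Schwarz inequality,
$$
\operatorname{Re}\big[\zeta(ab^\#+ba^\#)\big]\le h(\zeta)(|a|^q+|b|^q).
$$
This also holds when $ab=0$. Integrating against $\nu$ and using (3.1), we get $\operatorname{Re}\int\zeta(Su)u^\#\,d\mu\le h(\zeta)\|u\|_q^q$.

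For $u_t=e^{t\zeta S}u$ it follows that
$$
\frac d{dt}\|u_t\|_q^q=q\operatorname{Re}\int\zeta(Su_t)u_t^\#\,d\mu\le q\,h(\zeta)\|u_t\|_q^q .
$$
Integration over $0\le t\le1$ completes the proof. ∎

### 3.2. Consistency conditions

**Theorem 3.2 (Consistency).** *Let $2\le p\le\infty$, and let a stopping rule satisfy $(C_p)$. For every regular one-to-one response, every pdf $f\in L^p$ and every bin $U$,*
$$
\mathbb E\Big|Z_{n,N(n)}-\int_Uf\Big|\to0 .
$$
*In particular, the rule is $p$-consistent.*

*Proof.* Both $f$ and $g$ lie in $L^2\cap L^p$. By (2.2) and Remark 2.4(i), it suffices to show that $\mathcal E_n(\phi_N)\to0$.

*The case $p>2$.* Suppose first that $p<\infty$, and put $H=n^{1/(p-1)}$. Apply (2.5) with $a=2$ to $\phi_N\chi_{\{g\le H\}}$, and with $a=1$ to $\phi_N\chi_{\{g>H\}}$. This gives
$$
\mathcal E_n(\phi_N)\le4\Big(\sqrt{H/n}+H^{1-p/2}\|g\|_p^{p/2}\Big)\|\phi_N\|_2\le C\,n^{-\frac{p-2}{2(p-1)}}\|\phi_N\|_2 .
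$$
The right side tends to zero by (3.4) and $(C_p)$. For $p=\infty$, take $H=\|g\|_\infty$, so that the second term is absent.

*The case $p=2$.* After increasing $\eta$, we may assume that $\tau\le\tau_\eta(n)$ for large $n$.

Let $\omega(t)=\operatorname{erfc}(t/(2\sqrt\tau))$, where $\operatorname{erfc}(x)=\frac2{\sqrt\pi}\int_x^\infty e^{-t^2}dt$. Integration by parts gives
$$
\int_0^\infty\omega(t)\sin(tz)\,dt=\frac{1-e^{-\tau z^2}}z. \tag{3.6}
$$
For $0\le\lambda\le1$ we have $0\le e^{-\tau\lambda}-(1-\lambda)^\tau\le\tau\lambda^2e^{-\tau\lambda}$. On $[-1,1]$, the function (3.6) therefore differs from $G_N$ by at most $\tau|z|^3e^{-\tau z^2}\le\tau^{-1/2}$.

Put $\Lambda=\log n$ and $t_0=(\Lambda-\Lambda^{1/2})/\ell$. Split $G_N=G^{(1)}+G^{(2)}$, where
$$
G^{(1)}(z)=\int_0^{t_0}\omega(t)\sin(tz)\,dt .
$$
Let $\phi_N=\phi^{(1)}+\phi^{(2)}$ be the corresponding decomposition in (3.2).

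To estimate $\phi^{(1)}$, take $\theta=\Lambda^{-1/3}$ and $q=2/(1-\theta)$. Then $2<q\le4$ for large $n$. Lemma 3.1 gives $\|\sin(tS)\|_{q\to q}\le e^{M(\theta)t}$ for $t\ge0$. Hence, by (3.3),
$$
\|\phi^{(1)}\|_q\le Ct_0e^{M(\theta)t_0},
$$
with $C$ independent of $n$. Now use (2.5) with $a=q/2$, together with $\int|\phi^{(1)}|^{q/2}g\le\|\phi^{(1)}\|_q^{q/2}\|g\|_2$. In view of (3.5), we obtain
$$
\mathcal E_n(\phi^{(1)})\le Ct_0\exp\big(M(\theta)t_0-\theta\Lambda\big)\le C\Lambda\,e^{-\Lambda^{1/6}}\to0 .
$$

It remains to estimate $\phi^{(2)}$. We have $G^{(2)}(0)=0$. Since $\omega$ is decreasing, for $0<|z|\le1$ we have
$$
|G^{(2)}(z)|\le\tau^{-1/2}+\min\Big(\int_{t_0}^\infty\omega(t)\,dt,\ \frac{2\omega(t_0)}{|z|}\Big).
$$
Both entries of the minimum increase with $\tau$, so we may estimate them at $\tau_\eta(n)$. Let $\xi$ be given by (2.3) at this value, and put $\xi_0=\xi(1-\Lambda^{-1/2})$. Then $\xi^2\sim\log\log n$ and $\xi_0^2=\xi^2+o(1)$. It follows that $\omega(t_0)\le\operatorname{erfc}(\xi_0)\to0$. By the Gaussian tail bound and (2.4),
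$$
\int_{t_0}^\infty\omega(t)\,dt\le\sqrt{\tau_\eta(n)}\,\frac{e^{-\xi_0^2}}{\xi_0^2}\le C\,\Gamma_n(\tau_\eta(n))=O(1).
$$
So the functions $G^{(2)}$ are uniformly bounded on $[-1,1]$ and tend to zero pointwise. The spectral theorem gives $\|\phi^{(2)}\|_2\to0$. Finally, (2.5) with $a=1$ gives $\mathcal E_n(\phi^{(2)})\le4\|\phi^{(2)}\|_2\|g\|_2\to0$. ∎

**Remark 3.3.** The argument for $p>2$ uses only $f\in L^2$ and $g\in L^p$. If $f\in L^2$ and the regular response is bounded or is a convolution, then $g$ is bounded, and $N(n)=O(n)$ suffices. The logarithmic threshold thus comes from responses whose resolution becomes arbitrarily fine in parts of the domain.

## 4. A family of response functions

From now on, all examples have $X=Y=\mathbb R$.

### 4.1. Responses built from cells

Partition $X$ and $Y$ into countably many bounded half-open intervals $X_j$ and $Y_k$, called *cells*. Let $\pi_{kj}\ge0$ satisfy $\sum_k\pi_{kj}=1$, with finitely many nonzero entries in each row and column.

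Let $Q(t)=\sum_{l\in\mathbb Z}2^{-|l|}e^{2\pi\mathrm ilt}$. This Poisson kernel is positive and bounded, and has mean one. Define
$$
\rho(y|x)=\frac{\pi_{kj}}{|Y_k|}\,Q(\tilde y-\tilde x)\qquad(x\in X_j,\ y\in Y_k), \tag{4.1}
$$
where $\tilde x,\tilde y\in[0,1)$ are the relative positions of $x,y$ in their cells.

On cellwise constant functions, $A_\rho$ and $A_\rho^T$ act as if $Q$ were equal to one. The role of $Q$ is to ensure injectivity. Indeed, take the $l$-th Fourier coefficient of a function on each cell and multiply it by the length of the cell. Then $A_\rho$ acts on this sequence by the matrix $2^{-|l|}(\pi_{kj})$. So $\rho$ is one-to-one whenever $(\pi_{kj})$ is injective on sequences.

Our matrices are block diagonal, and the blocks of interest have finite total length. The rest of each line is filled with *idle* cells: unit $X$-cells matched bijectively to unit $Y$-cells, with transition probability one. The bin $U$ is always a union of non-idle cells. We place these consecutively, so that $U$ is a bounded interval. Then $\phi_N=0$ on all idle $Y$-cells.

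### 4.2. Chains

Fix $v>0$ and put $s=1/(2\cosh v)$. Let $(b_k)_{k\ge0}$ be positive, non-increasing and square-summable, with
$$
b_{k-1}+b_{k+1}\le2\cosh(2v)\,b_k\qquad(k\ge1). \tag{4.2}
$$
Put $a_j=s(b_{j-1}+b_j)$ for $j\ge1$, and $a_0=0$.

**Definition 4.1.** The *chain* with profile $(b_k)$ is the block with cells $X_j$ ($j\ge1$) and $Y_k$ ($k\ge0$) given by
$$
|X_j|=a_j^2,\qquad|Y_k|=b_k^2,\qquad\pi_{kj}=\frac{sb_k}{a_j}\quad\text{for }k\in\{j-1,j\}.
$$
All other entries $\pi_{kj}$ vanish.

This matrix is injective, as one sees by solving the rows $k=0,1,\dots$ in turn. On $Y_k$, (4.2) and monotonicity give
$$
r=\frac{s(a_k+a_{k+1})}{b_k}\le s^2(2+2\cosh2v)=1 .
$$
On idle cells $r=1$. A response made of chains and idle cells is therefore regular and one-to-one, with $K=R=1$.

On a chain, introduce the signed unit vectors
$$
e_j=(-1)^j\chi_{X_j}/a_j,\qquad d_k=(-1)^k\chi_{Y_k}/b_k,\qquad e_0=0 .
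$$

**Lemma 4.2.** *In such a response, suppose that $U$ meets a given chain in the cells $X_j$, $j\in\mathcal J$, where $\mathcal J$ is a finite set of even integers. Then on that chain*
$$
(I-A)^\tau\chi_U=\sum_{j'\ge1}\sum_{j\in\mathcal J}a_j\big[\mathbb P(W_\tau=j'-j)-\mathbb P(W_\tau=j'+j)\big]e_{j'}, \tag{4.3}
$$
*and every bracket is non-negative. For $k\ge\max\mathcal J$,*
$$
|\phi_N|=\frac1{sb_k}\sum_{j\in\mathcal J}a_j\,\mathbb P(k-j<W_\tau\le k+j)\qquad\text{on }Y_k. \tag{4.4}
$$

*Proof.* Definition 4.1 gives $A_\rho e_j=s(d_j-d_{j-1})$ and $A_\rho^Td_k=s(e_k-e_{k+1})$. Hence
$$
(I-A)e_j=s^2e_{j-1}+(1-2s^2)e_j+s^2e_{j+1}.
$$
This is the walk of Remark 2.4(iv), killed at zero. By the reflection principle, the brackets in (4.3) are its transition probabilities. Since $\chi_U=\sum_{j\in\mathcal J}a_je_j$ on the chain, (4.3) follows.

On the chain, $\phi_N$ is a finite sum $\sum\varphi_kd_k$. The coefficient of $e_{j'}$ in $A_\rho^T\phi_N$ is $s(\varphi_{j'}-\varphi_{j'-1})$. Summing over $j'>k$ gives $-s\varphi_k$. By (2.2) and (4.3), the same sum equals $-\sum_{j\in\mathcal J}a_j\mathbb P(k-j<W_\tau\le k+j)$. ∎

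### 4.3. Chains with two plateaus

In this subsection and in Section 5, $v$ is a maximizer of $v/\cosh v$. Thus $2vs=\ell$.

Given $w>0$, $0<\epsilon<1$ and an integer $m\ge1$, set
$$
\beta=\sqrt{w/m},\qquad L=\Big\lceil\frac{\log(1/\epsilon)}{2v}\Big\rceil,
$$
and
$$
b_k=\beta\min\big(1,e^{-2v(k-4m)}\big)+\epsilon\beta\min\big(1,e^{-2v(k-6m-L)}\big).
$$
Inequality (4.2) holds for positive constants and for $e^{-2vk}$, and it is preserved by minima and sums. So this is a valid profile. Since $\epsilon^2L\le C$, the cells of the chain have total length at most $Cw$.

The profile has two plateaus:
$$
b_k\ge\beta\quad(k\le4m),\qquad\epsilon\beta\le b_k\le2\epsilon\beta\quad(4m+L\le k\le6m+L).
$$
We put the bin on the first plateau and the unknown pdf on the second. Let
$$
\mathcal J=\{j\text{ even}:2m<j\le4m\},\qquad\mathcal D=\{j\text{ odd}:4m+L<j\le6m+L\}.
$$
Each set has $m$ elements. The bin $U$ will meet the chain in the cells indexed by $\mathcal J$. Put
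$$
B=\bigcup_{j\in\mathcal D}X_j,\qquad B^*=\bigcup_{k=4m+L}^{6m+L}Y_k .
$$
An event originating in $B$ is observed in $B^*$.

We have $a_j\ge2s\beta$ on $\mathcal J$, and $2s\epsilon\beta\le a_j\le4s\epsilon\beta$ on $\mathcal D$. Together with (4.4), this gives
$$
cw\epsilon^2\le|B|\le Cw\epsilon^2,\qquad|\phi_N|\ge\frac{m\Pi}\epsilon\quad\text{on }B^*, \tag{4.5}
$$
where the constants are absolute and
$$
\Pi=\mathbb P(4m+L<W_\tau\le6m+L).
$$

## 5. Necessity of the conditions

We shall use the following criterion. Suppose that, for some $\Delta,\lambda>0$,
$$
\mathbb P(\phi_N(y_1)=0)\ge\tfrac12,\qquad\mathbb P(|\phi_N(y_1)|\ge n\Delta)\ge\lambda/n .
$$
Then
$$
\mathbb P(|Z_{n,N}|\ge\Delta/2)\ge\tfrac14\big(1-e^{-\lambda/2}\big). \tag{5.1}
$$
To see this, take an independent copy $(y_l')$ of the sample and put $\zeta_l=(\phi_N(y_l)-\phi_N(y_l'))/n$. These variables are symmetric, and $\mathbb P(|\zeta_l|\ge\Delta)\ge\lambda/(2n)$. Lévy's inequality gives
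$$
1-e^{-\lambda/2}\le2\,\mathbb P\Big(\Big|\sum_l\zeta_l\Big|\ge\Delta\Big)\le4\,\mathbb P(|Z_{n,N}|\ge\Delta/2).
$$

### 5.1. The stopping threshold

**Theorem 5.1 (Sharpness).** *Let $2\le p\le\infty$, and let a stopping rule violate $(C_p)$. Then there are a regular one-to-one response, a pdf $f\in L^p(\mathbb R)$ and a bounded interval $U$ such that*
$$
\limsup_{n\to\infty}\mathbb P(|Z_{n,N(n)}|>t)\ge\tfrac14\qquad\text{for every }t>0. \tag{5.2}
$$
*Consequently, a stopping rule is $p$-consistent if and only if it satisfies $(C_p)$.*

*Proof.* Fix $0<w<1$. For large $n$, consider a chain with two plateaus and
$$
\epsilon=(nw^2)^{-p'/2},\qquad\tau=N(n)+1.
$$
Note that $L\le(\log n)/(2v)+1$. By (4.5), one observation in $B^*$ contributes to $Z_{n,N}$ a term of modulus at least
$$
\Delta:=\frac{m\Pi}{\epsilon n}=w^{p'}n^{p'/2-1}m\Pi .
$$
We claim that $m$ can be chosen so that $\Delta\to\infty$ along a subsequence of $n$.

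*The case $p>2$.* Take a subsequence along which $\tau/n^{(p-2)/(p-1)}\to\infty$, and put $m=\lceil\sqrt\tau\rceil$. Eventually $L\le m$, so (2.6) gives $\Pi\ge c$. Since $p'/2-1=-(p-2)/(2(p-1))$, the claim follows.

*The case $p=2$.* By (2.4) and monotonicity, the failure of $(C_2)$ gives a subsequence along which $\Gamma_n(\tau)\to\infty$. With $\xi$ as in (2.3), put
$$
m=\Big\lceil\frac{\sqrt\tau}{1+\xi}\Big\rceil .
$$
Once $\Gamma_n(\tau)\ge1$, we have $e^{-\xi^2}\ge\tau^{-1/2}$ and $\sqrt\tau\ge1+\xi$. Using $2vs=\ell$, we find for $0\le k\le6m+L$ that
$$
\frac k{2s\sqrt\tau}\le\frac{\log n}{4vs\sqrt\tau}+\frac{6m+1}{2s\sqrt\tau}\le\xi+\frac C{1+\xi}.
$$
Thus $k^2/(4s^2\tau)\le\xi^2+C$. The main term in (2.6) is then at least $c\tau^{-1/2}e^{-\xi^2}\ge c\tau^{-1}$, so it dominates the error term. Summing over the $2m$ values of $k$ that occur in $\Pi$ gives
$$
\Delta=w^2m\Pi\ge cw^2m^2\tau^{-1/2}e^{-\xi^2}\ge cw^2\,\Gamma_n(\tau)\to\infty .
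$$
This proves the claim.

*Assembly.* For $w_i=2^{-i}$, use the claim to choose increasing $n_i$ and chains with $\epsilon_i<1$ and $\Delta_i\ge i$. Put $H_i=\epsilon_i^{-2/p}$. By (4.5),
$$
\frac c{n_iw_i}\le H_i|B_i|\le Cw_i .
$$
Moreover, $H_i^p|B_i|\le Cw_i$ when $p<\infty$, and $H_i=1$ when $p=\infty$.

Discard finitely many chains so that $\sum_iH_i|B_i|\le1/2$. Form the response from the remaining chains and idle cells. Let $U$ be the union of the cells indexed by the sets $\mathcal J_i$. Let $f=H_i$ on $B_i$, spread the remaining mass uniformly over one idle cell, and put $f=0$ elsewhere. Then $f$ is a pdf in $L^p$.

At $n=n_i$, criterion (5.1) applies with $\Delta=\Delta_i$ and $\lambda=c/w_i$. Both tend to infinity, which proves (5.2). The last assertion follows on combining this with Theorem 3.2. ∎

### 5.2. Square-integrability

**Theorem 5.2 (Divergence below $L^2$).** *There are a regular one-to-one response, a bounded interval $U$ and a pdf $f\in\bigcap_{1\le p<2}L^p(\mathbb R)$ for which the iteration with exact data satisfies*
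$$
\limsup_{N\to\infty}\int_Uf_N=\infty .
$$
*Moreover, no stopping rule is $p$-consistent for any $1\le p<2$.*

*Proof.* A rule that is not $o(n)$ violates $(C_2)$. Theorem 5.1 then supplies a counterexample in $L^1\cap L^2\subset L^p$. So fix a rule with $N(n)=o(n)$. We construct an example that proves both assertions.

Put $w_i=2^{-i}$ and $\tau_0=n_0=1$. Choose chains with two plateaus recursively. First take $\epsilon_i\le2^{-i^2}$ so small that $L_i\ge\tau_{i-1}$, and put $H_i=1/(w_i^2\epsilon_i)$. Then take $n_i>n_{i-1}$ so large that $\tau_i=N(n_i)+1$ and $m_i=\lceil\sqrt{\tau_i}\rceil$ satisfy
$$
\tau_i>\tau_{i-1},\qquad m_i\ge L_i,\qquad\tau_i\max_{i'\le i}H_{i'}\le n_i .
$$
For $1\le p<2$, the numbers $H_i^p|B_i|\le Cw_i^{1-2p}\epsilon_i^{2-p}$ are summable. Define $\rho$, $U$ and $f$ as in the assembly step above, and write $N_i=N(n_i)$.

*The mean.* Since $f$ vanishes on $U$, (2.2) gives
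$$
\int_Uf_{N_i}=-\int f\,(I-A)^{\tau_i}\chi_U .
$$
On every chain, $f$ is supported on odd cells. By (4.3), every chain therefore makes a non-negative contribution.

On chain $i$, indices $j\in\mathcal J_i$ and $j'\in\mathcal D_i$ satisfy
$$
0<j'-j\le5m_i,\qquad(j'+j)^2-(j'-j)^2\ge32m_i^2 .
$$
By (2.6), the corresponding brackets in (4.3) are at least $c/m_i$ for large $i$. Hence
$$
\int_Uf_{N_i}\ge\frac{cH_i}{m_i}\sum_{j\in\mathcal J_i}\sum_{j'\in\mathcal D_i}a_ja_{j'}\ge cH_i\epsilon_iw_i=\frac c{w_i}\to\infty .
$$
This is the first assertion.

*The variance.* If $i'>i$, then $L_{i'}\ge\tau_i$, so $\phi_{N_i}$ vanishes on $B^*_{i'}$ by (4.4). On each chain $i'$, the pdf $g$ is supported in $B^*_{i'}$ and is at most $H_{i'}$. By (3.4),
$$
\operatorname{Var}Z_{n_i,N_i}\le\frac1{n_i}\max_{i'\le i}H_{i'}\,\|\phi_{N_i}\|_2^2\to0 .
$$
Thus $Z_{n_i,N_i}\to\infty$ in probability. ∎

### 5.3. Regularity of the response

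**Theorem 5.3 (No rule under admissibility alone).** *For every stopping rule there are an admissible one-to-one response, a bounded pdf and a bounded interval $U$ for which (5.2) holds.*

*Proof.* For $w>0$ and $0<\delta,\gamma<1$, consider a block with two $X$-cells and three $Y$-cells, of lengths
$$
|X^\pm|=w,\qquad|Y^\pm|=w\delta^2,\qquad|Y^0|=2w(1-\delta)^2 .
$$
An event in $X^\pm$ goes to $Y^0$ with probability $1-\delta$. It goes to $Y^\pm$ with probability $\delta(1+\gamma)/2$, and to $Y^\mp$ with probability $\delta(1-\gamma)/2$. This matrix is injective.

Here $r=1/(1-\delta)$ on $Y^0$ and $r=1/\delta$ on $Y^\pm$, so $A_\rho^Tr=2$ on the block. A response (4.1) made of such blocks and idle cells is therefore admissible and one-to-one, with $K=2$.

Put $u_\pm=\chi_{X^+}\pm\chi_{X^-}$. Then $Au_+=u_+$ and $Au_-=(\gamma^2/2)u_-$. On $Y^+$ we have $A_\rho u_+=1/\delta$ and $A_\rho u_-=\gamma/\delta$.

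Let $U$ meet the block in $X^+$, and take $\gamma=\tau^{-1/2}$. Bernoulli's inequality gives $F_N(\gamma^2/2)\ge\tau/2$. Hence on $Y^+$,
$$
\phi_N=\frac{1+\gamma F_N(\gamma^2/2)}{4\delta}\ge\frac{\sqrt\tau}{8\delta}.
$$

For $i\ge3$, put $w_i=2^{-i}$. Choose increasing $n_i$ so that $\tau_i=N(n_i)+1$ satisfies $w_i^2\sqrt{\tau_i}\ge8i$, and so that $\delta_i=1/(n_iw_i^2)<1$. Use the blocks with parameters $w_i$, $\delta_i$ and $\gamma_i=\tau_i^{-1/2}$, and let $U=\bigcup_iX_i^+$.

Let $f=1$ on all the cells $X_i^\pm$, $f=1/2$ on one idle cell, and $f=0$ elsewhere. The cell $Y_i^+$ then has probability $w_i\delta_i=1/(n_iw_i)$. So (5.1) applies at $n=n_i$ with $\Delta=i$ and $\lambda=1/w_i$. ∎

## 6. Growth of the statistical error

The propagated statistical error of a bin is the standard deviation of $Z_{n,N}$. It equals $\sigma_N/\sqrt n$, where $\sigma_N^2=\operatorname{Var}\phi_N(y_1)$. For $2\le p<\infty$, put
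$$
\kappa_p=1+M(1/p)^2 .
$$
The substitution $t=\sinh(v/2)$ gives $M(1/2)=\max_{t>0}t/(1+2t^2)=8^{-1/2}$. Thus $\kappa_2=9/8$.

**Theorem 6.1 (Statistical error).** *Let $2\le p<\infty$.*

(i) *For every regular response, every pdf in $L^p$ and every bin,*
$$
\limsup_{N\to\infty}\sigma_N^{1/N}\le\kappa_p .
$$

(ii) *There are a regular one-to-one response, a compactly supported pdf in $L^p(\mathbb R)$ and a bounded interval for which $\sigma_N\ge cN^{-2}\kappa_p^N$ for all large $N$.*

*Proof.* (i) Take $q=2p'$, so that $\theta=1-2/q=1/p$. Write $M=M(1/p)$.

If $z$ is in the spectrum of $S$ on $L^q(\mu)$, then Lemma 3.1 and the spectral mapping theorem give $\operatorname{Re}(\zeta z)\le h(\zeta)$ for all $\zeta$. So $z$ lies in the filled ellipse with boundary $\cos\alpha+\mathrm iM\sin\alpha$. On that boundary,
$$
|1-z^2|^2=\sin^2\alpha\,\big((1+M^2)^2\sin^2\alpha+4M^2\cos^2\alpha\big)\le(1+M^2)^2 .
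$$
By the maximum principle, $I-S^2$ has spectral radius at most $\kappa_p$ on $L^q(\mu)$. Hölder's inequality, (3.2) and (3.3) give
$$
\sigma_N\le\|g\|_p^{1/2}\|\phi_N\|_q\le C\sum_{k=0}^N\|(I-S^2)^k\|_{q\to q}.
$$
The spectral radius formula now proves (i).

(ii) Let $v$ attain the maximum in $M(1/p)$. Use idle cells and a single chain with profile $b_k=e^{-2vk}$. Take $U=X_2$ and the pdf
$$
f=c\sum_{j\ge1}j^{-2}a_j^{-2/p}\chi_{X_j},
$$
which lies in $L^p$ and has bounded support.

For $k\ge2$, the cell $Y_k$ has probability at least $ck^{-2}b_k^{2-2/p}$. On this cell, (4.4) gives $|\phi_N|\ge c\,\mathbb P(W_\tau=k)/b_k$. Hence
$$
\Big(\int\phi_N^2g\Big)^{1/2}\ge\frac c\tau\max_{2\le k\le\tau}e^{2vk/p}\,\mathbb P(W_\tau=k)\ge\frac c{\tau^2}\big(\mathbb Ee^{2vW_\tau/p}-e^{2v/p}\big).
$$
By the choice of $v$,
$$
\mathbb Ee^{2vW_\tau/p}=\big(1+4s^2\sinh^2(v/p)\big)^\tau=\kappa_p^\tau .
$$
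The mean $\int\phi_Ng$ stays bounded by (2.2) and Remark 2.4(i), so (ii) follows. ∎

**Remark 6.2.**

(i) Theorem 6.1 locates the threshold for convergence in mean square. If $\limsup N(n)/\log n<1/(2\log\kappa_p)$, then bin contents converge in mean square for every regular one-to-one response and every pdf in $L^p$. If the upper limit exceeds this constant, the example in the theorem has unbounded variance. For $p=2$ the constant is $4.245\ldots$

(ii) The rate $9/8$ cannot be obtained by iterating a bound for one step. Riesz–Thorin interpolation gives only $\|I-A\|_{4\to4}\le\sqrt2$. This norm already equals $1.2115\ldots$ when $A$ is the averaging operator on $[0,1]$, by a result of Franchetti; see [15].

## 7. Concluding remarks

We have determined exactly which deterministic stopping rules preserve the binwise convergence theorem of [1] under sampling, for the class of regular one-to-one responses. Square-integrability is the critical case. Above it, a power of $n$ iterations is allowed. At it, the largest allowed order is asymptotic to $(\log n)^2/(4\ell^2\log\log n)$. Below it, no rule exists.

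These are worst-case statements about this particular iteration. The counterexamples in Section 5 depend on the stopping rule and have unbounded response functions. A given detector may allow far more iterations, as Remark 3.3 shows. We have not treated stopping orders that are chosen from the data or adapted to the response.
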